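# Limits of Convergence for String-Averaging Projected Subgradient Methods with Normalized Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The string-averaging projected subgradient method of Censor and Zaslavski alternates normalized subgradient steps with projections onto individual constraint sets. In Euclidean space, under a boundedness assumption, it converges in value for all step-sizes that tend to zero and have a divergent sum. For every such sequence that is not square-summable, we construct a problem with two sets in Hilbert space on which a subsequence of the iterates converges weakly to the *worst* feasible point. For slowly varying step-sizes, square-summability restores convergence in value. Thus, among the step-sizes $(k+1)^{-a}$ with $0<a<1$, exactly those with $a>1/2$ work for all problems.

We also prove two lower bounds in Euclidean space. Already in $R^6$, none of the permitted step-size sequences gives convergence in value uniformly over problems with fixed radius and Lipschitz constant. For the step-sizes $(k+1)^{-a}$ with $0<a<1$, small $\varepsilon$ and all large $N$, the worst-case proportion of $\varepsilon$-solutions among the iterates $N,\dots,2N-1$ has exact order $\varepsilon$. This order is attained with a rectangle and a plane in $R^3$, by a problem that depends on $N$ and $\varepsilon$. None of these failures occurs with exact projections onto the feasible set.

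**Keywords and phrases**: Counterexample, Hilbert space, lower bound, normalized subgradient, square-summable step-sizes, string-averaging, weak cluster point.

**Mathematics Subject Classification (MSC)**: 65K10, 90C25

## 1 Introduction

**The problem**: Let $C_1,\dots,C_m$ be closed convex subsets of a real Hilbert space $H$ with nonempty intersection $C$. Let $\phi:H\to R$ be convex and Lipschitz on bounded sets. Write $\phi^*$ and $SOL(\phi,C)$ for the optimal value and the solution set of
$$\operatorname{minimize}\{\phi(x)\mid x\in C\}.\tag{1}$$
The String-Averaging Projected Subgradient Method (SA-PSM) of Censor and Zaslavski [7] is the iteration
$$x^{k+1}=P_{\Omega_k,w_k}\Big(x^k-\alpha_k\frac{s^k}{\|s^k\|}\Big),\qquad s^k\in\partial\phi(x^k),\tag{2}$$
where $P_{\Omega_k,w_k}$ is a weighted average of products, or strings, of projections onto the sets $C_i$. As in [7], we assume throughout that each string visits a bounded set. We call the step-sizes *admissible* if
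$$\alpha_k\in(0,1],\qquad \alpha_k\to0,\qquad \sum_k\alpha_k=\infty.\tag{3}$$
For finite-dimensional $H$, admissible step-sizes and $\varepsilon\in(0,1)$, Theorem 9 of [7] provides an integer $K$ such that
$$d(x^k,SOL(\phi,C))\le\varepsilon\quad\text{and}\quad\phi(x^k)\le\phi^*+\varepsilon L\qquad\text{for all }k\ge K,\tag{4}$$
where $L$ is a Lipschitz constant of $\phi$ on a suitable ball.

**Motivation**: The algorithm is formulated in [7] for Hilbert space, while the theorem is finite-dimensional and its $K$ depends on the geometry of the problem. The first inequality in (4) does not extend to Hilbert space. To see this, take $\phi=0$ in Hundal's example [9] and intersect its sets with a large ball.

The second inequality looks more promising. With exact projections onto $C$ it holds in every Hilbert space, with a $K$ independent of the geometry (Proposition 3). The string-averaging operators, like the exact projection, are nonexpansive and fix all solutions. We ask whether they give the same guarantee.

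**Contribution**: They do not, even for two sets and one fixed string.

1. For every admissible sequence with $\sum\alpha_k^2=\infty$, convergence in value can fail in Hilbert space, and a weak cluster point can be nonoptimal (Theorem 4). This includes the standard choice $\alpha_k=(k+1)^{-1/2}$.
2. Square-summability is the exact criterion among admissible sequences that are *slowly varying*, meaning that
$$1/\alpha_{k+1}-1/\alpha_k\to0\tag{5}$$
(Corollary 8). Condition (5) is essentially that of Lions [11]. For these sequences it is the normalization in (2) that makes square-summability necessary (Remark 9).
3. For every admissible sequence, the $K$ needed for the second inequality in (4) is unbounded over problems in $R^6$ with fixed radius, Lipschitz constant and sufficiently small tolerance (Theorem 10).
4. In a long run of small step-sizes that differ by at most a factor of two, the guaranteed proportion of $\varepsilon$-solutions has exact order $\varepsilon$. On the worst-case problem, which lies in $R^3$, the arithmetic mean and the step-size-weighted mean of the run also fail (Theorem 11).

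**Relation with previous works**: The closest results known to us are the following.

**Iiduka and Zaslavski:** For a parallel subgradient method over fixed point sets in Hilbert space, Iiduka [10, Theorem 3.2] shows that bounded iterates have a subsequence converging weakly to a solution. Convergence of the whole sequence is obtained under stronger convexity assumptions. Zaslavski [14] studies related methods with computational errors and estimates how many iterations produce an approximate solution. Our examples concern the remaining iterates, which statements of this type leave uncontrolled.

**Attouch and Czarnecki, and Boţ et al.:** Weak convergence of related hierarchical gradient methods is proved in [2, 6] under growth conditions on the constraint function that are coupled to the step-sizes. We impose no such condition.

**Harvey et al., and Zamani and Glineur:** The lower bounds of [8, 13] show that, with standard step-sizes and exact projections, the last iterate of the subgradient method loses a logarithmic factor. For SA-PSM we obtain an error that does not decay at all. We borrow from this tradition the use of a maximum of affine functions that opens a new coordinate at each step. Our positive result adapts the comparison with earlier iterates used by Shamir and Zhang [12].

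**Paper layout**: Section 2 describes the method and a basic estimate. Section 3 contains the Hilbert space example, and Section 4 shows that its step-size hypothesis is sharp. The Euclidean lower bounds are in Section 5.

## 2 The string-averaging projected subgradient method in Hilbert space

Let $P_i$ be the projection onto $C_i$. For an index vector $t=(t_1,\dots,t_q)$ put $P[t]=P_{t_q}\cdots P_{t_1}$. For a finite set $\Omega$ of index vectors with positive weights $w(t)$ summing to one, put
$$P_{\Omega,w}=\sum_{t\in\Omega}w(t)P[t].$$
Fix $\Delta\in(0,1/m)$, $\bar q\ge m$ and $M>0$. Following [7], let $\mathcal M_{**}$ consist of the pairs $(\Omega,w)$ such that:

- each index $1,\dots,m$ occurs in some $t\in\Omega$;
- each $t\in\Omega$ has length at most $\bar q$ and weight at least $\Delta$;
- each $t\in\Omega$ contains an index $i$ with $C_i\subset B(0,M)$.

Here $B(x,\rho)$ denotes a closed ball. All our examples use the single string $(2,1)$, so that $P_{\Omega_k,w_k}=P_1P_2$.

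**Algorithm 1 (SA-PSM, [7, Algorithm 4]).**

**Initialization**: Choose $x^0\in H$ and $\{\alpha_k\}\subset(0,1]$.

**Iterative step**: If $0\in\partial\phi(x^k)$, let $g^k=0$. Otherwise choose $s^k\in\partial\phi(x^k)$ and let $g^k=s^k/\|s^k\|$. Choose $(\Omega_k,w_k)\in\mathcal M_{**}$ and set
$$x^{k+1}=P_{\Omega_k,w_k}(x^k-\alpha_kg^k).$$

Since $C$ is weakly compact, there is a solution $z\in SOL(\phi,C)$, which we fix. Each string passes through $B(0,M)$, and projections do not increase the distance to $z$. Hence
$$\|x^k-z\|\le2M\qquad(k\ge1).\tag{6}$$
Let $L\ge1$ be a Lipschitz constant of $\phi$ on $B(0,3M+2)$, so that $\|s^k\|\le L$ for $k\ge1$. Write $a_+=\max\{a,0\}$ and
$$r(x)=\max_i d(x,C_i),\qquad r_k=r(x^k),\qquad\kappa=\Delta/(4\bar q).$$

Estimates of the following kind are standard for feasible comparison points; see, e.g., [3]. We need one for arbitrary points.

**Lemma 2.** *For every $p\in H$ and $k\ge0$,*
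$$\|x^{k+1}-p\|^2\le\|x^k-p\|^2-2\alpha_k\langle g^k,x^k-p\rangle+2\alpha_k^2-\kappa r_k^2+2\bar q\,r(p)^2.\tag{7}$$

**Proof.** For every $x\in H$, the projection inequality gives
$$\langle x-P_ix,p-P_ix\rangle\le\langle x-P_ix,p-P_ip\rangle\le\|x-P_ix\|\,r(p).$$
Expanding the square, we obtain
$$\|P_ix-p\|^2\le\|x-p\|^2-\tfrac12\|x-P_ix\|^2+2r(p)^2.$$
Add these inequalities along a string starting at $y$. If the string contains $i$, the squared lengths of its steps sum to at least $d(y,C_i)^2/\bar q$. Averaging over the strings gives
$$\|P_{\Omega,w}y-p\|^2\le\|y-p\|^2-2\kappa r(y)^2+2\bar q\,r(p)^2.$$
Now take $y=x^k-\alpha_kg^k$ and use $2r(y)^2\ge r_k^2-2\alpha_k^2$. ∎

For comparison, we record what a standard argument gives for exact projections.

**Proposition 3.** *Let $m=1$, let $\{\alpha_k\}$ be admissible, and let $\varepsilon>0$. There is a $K$, depending only on $\varepsilon,M,L$ and $\{\alpha_k\}$, such that $\phi(x^k)\le\phi^*+3\varepsilon$ for all $k\ge K$.*

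**Proof.** By (6) we may assume that $\lambda:=\varepsilon/(2ML)\le1$. If $k\ge1$, $p\in C$ and $\phi(x^k)-\phi(p)\ge L\alpha_k$, the subgradient inequality gives
$$\|x^{k+1}-p\|^2\le\|x^k-p\|^2-\alpha_k(\phi(x^k)-\phi(p))/L.$$
Choose $k_0\ge1$ with $L\alpha_k\le\lambda\varepsilon$ for $k\ge k_0$. Then choose $K$ with $\varepsilon\sum_{k=k_0}^K\alpha_k>4M^2L$. Taking $p=z$ shows that $\phi(x^j)\le\phi^*+\varepsilon$ for some $j\in[k_0,K]$.

Given $k\ge K$, let $j\le k$ be the last index with $\phi(x^j)\le\phi^*+\varepsilon$, and suppose that $j<k$. The feasible point $p=(1-\lambda)x^j+\lambda z$ satisfies $\phi(p)\le\phi^*+\varepsilon-\lambda\varepsilon$. Therefore
$$\|x^k-p\|\le\|x^{j+1}-p\|\le2M\lambda+\alpha_j\le2\varepsilon/L,$$
and the assertion follows. ∎

## 3 Failure of convergence for step-sizes that are not square-summable

Fix the constants $Q=20000$ and $\gamma=1/(21Q)$. No constants in this paper have been optimized.

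**Theorem 4.** *Let $\{\alpha_k\}$ be admissible with $\sum\alpha_k^2=\infty$. In a separable infinite-dimensional Hilbert space there exist a closed convex set $C_1\subset B(0,300)$, a closed convex cone $C_2$, a convex $1$-Lipschitz function $\phi$, and a point $x^0\in C_1$ with the following properties.*

*(i) The feasible set $C$ is a line segment, $\min_C\phi=0$, and $\max_C\phi=\gamma$.*

*(ii) Algorithm 1 with the string $(2,1)$ generates a unique sequence from $x^0$, and $\phi(x^k)\ge\gamma$ for infinitely many $k$.*

*(iii) A subsequence of $\{x^k\}$ converges weakly to the unique maximizer of $\phi$ on $C$.*

We construct the orbit first and the objective function afterwards, by means of the next lemma.

**Lemma 5.** *Let $\{x^k\}\subset H$. Let $f_0,f_1,\dots$ be a finite or infinite list of affine functions with unit gradients and $\sup_i|f_i(0)|<\infty$. Suppose that, for each $i\ge1$, we have $f_i(x^k)>0$ for only finitely many $k$. Then there are $c_0=1$ and $c_i\in(0,2^{-i}]$ for which the convex $1$-Lipschitz function*
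$$\phi=\sup_i c_i(f_i)_+$$
*has the following property. If no $f_i$ is positive at $x^k$, then $0\in\partial\phi(x^k)$. Otherwise $\partial\phi(x^k)=\{c_{i(k)}\nabla f_{i(k)}\}$, where $i(k)$ is the first index with $f_{i(k)}(x^k)>0$.*

**Proof.** Choose $c_1,c_2,\dots$ successively so that
$$c_if_i(x^k)\le\tfrac13c_{i(k)}f_{i(k)}(x^k)\tag{8}$$
for the finitely many $k$ with $f_i(x^k)>0$ and $i(k)<i$. Whenever $i(k)$ is defined, (8) then holds for all $i\ne i(k)$. All the functions are $1$-Lipschitz, so $\phi=c_{i(k)}f_{i(k)}$ near $x^k$. If $i(k)$ is undefined, then $\phi(x^k)=0=\min_H\phi$. ∎

The orbit repeats three phases. Mutually orthogonal steps first build up a displacement of fixed length, which is possible because $\sum\alpha_k^2=\infty$. This displacement is then converted into the violation of a constraint that the projections enforce slowly. Finally, while repairing the violation, the projections raise $\phi$ faster than the subgradient steps lower it. The first two phases are driven by very small subgradients, which the normalization turns into full steps.

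**Proof of Theorem 4.**

*Step 1: The sets.* Let $H=R\times\ell^2\times\ell^2\times R\times R$. Write its points as $x=(\xi,u,v,\zeta,y)$, with $u=(u_n)_{n\ge1}$ and $v=(v_j)_{j\ge0}$. For parameters $\lambda_n\in(0,2^{-n}]$ and $\mu_n,\nu_j\in(0,1]$, chosen in Step 2, put
$$h(\xi,u,v)=\Big(\sum_n\lambda_n(u_n-\xi)_+^2+\sum_n\mu_nu_n^2+\sum_j\nu_jv_j^2\Big)^{1/2}.$$
This function is continuous and sublinear. Define
$$C_1=\{x\mid0\le\xi\le2,\ u\ge0,\ \zeta=y=0\},\qquad C_2=\{x\mid y\ge h(\xi,u,v)\}.$$
We shall intersect $C_1$ with a ball in Step 7. The feasible set is
$$C=\{(\xi,0,0,0,0)\mid0\le\xi\le2\}.$$

All our directions $g^k$ will have zero $y$-component and nonpositive $u$-components. Write $\bar x=x^k-\alpha_kg^k$ and $\hat x=P_2\bar x$, suppressing $k$. Then $\bar y=0$ and $\bar u\ge0$. Projecting $\bar x$ onto the epigraph $C_2$ amounts to a proximal step for $h^2/2$; this device is well known, see, e.g., [4]. Its optimality conditions are
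$$\hat\xi=\bar\xi+\sum_nF_n,\qquad(1+\mu_n)\hat u_n=\bar u_n-F_n,\qquad F_n:=\lambda_n(\hat u_n-\hat\xi)_+,\tag{9}$$
together with $(1+\nu_j)\hat v_j=\bar v_j$. Applying $P_1$ gives
$$\xi^{k+1}=\min\{2,\hat\xi_+\},\qquad u_n^{k+1}=(\hat u_n)_+\le\frac{\bar u_n}{1+\mu_n},\qquad v_j^{k+1}=\frac{\bar v_j}{1+\nu_j}.\tag{10}$$
If $\hat\xi>1/2\ge\bar u_l$, then $F_l=0$. Consequently,
$$\begin{aligned}\xi^{k+1}&\le\max\{\bar\xi,\tfrac12\}&&\text{if }\bar u_l\le\tfrac12\text{ for all }l,\\ \xi^{k+1}&\le\max\{\bar\xi+F_n,\tfrac12\}&&\text{if }\bar u_l\le\tfrac12\text{ for all }l\ne n.\end{aligned}\tag{11}$$

*Step 2: The parameters.* Divide the nonnegative integers into consecutive intervals, ending each one as soon as its step-sizes sum to at least $20$. Each sum is then at most $21$. The lengths of the intervals tend to infinity, so infinitely many intervals are no longer than any later one. Call these *short*.

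Put $d_0=0$, and suppose that the stages $l<n$ have been defined. For each such $l$, the sequence
$$\beta_l^0=1,\qquad\beta_l^{k+1}=(\beta_l^k+\alpha_k)/(1+\mu_l)$$
tends to zero. Choose integers $a_n>a_n'\ge d_{n-1}$, with $a_1'=0$, such that
$$\sum_{l<n}\beta_l^k\le\tfrac12\quad\text{for all }k\ge a_n',\qquad\gamma\sum_{a_n'\le k<a_n}\alpha_k\ge1.$$
Since $\sum\alpha_k^2=\infty$, there is a short interval $[b_n,b_n+N_n)$ with $b_n>a_n$, $N_n\ge2^n$ and
$$S_n:=\Big(\sum_{j\in I_n}\alpha_j^2\Big)^{1/2}\ge128,\qquad I_n:=[a_n,b_n).$$
Set
$$d_n=b_n+(Q+1)N_n,\qquad\lambda_n=\frac1{520N_n},\qquad\mu_n=\frac1{256d_n}.$$
The indices in $[b_n+N_n,d_n)$ lie in the next $Q$ intervals of the division. Hence
$$\gamma\sum_{b_n+N_n\le k<d_n}\alpha_k\le1.\tag{12}$$
For $j\in I_n$ let $\nu_j=\mu_n$ and $\sigma_j=128/S_n$. For $j\notin\bigcup_nI_n$ let $\nu_j=1$ and $\sigma_j=2^{-j}$. Write $v[n]$ for the part of $v$ supported on $I_n$.

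*Step 3: The orbit.* Let $v_j^0=-2^{-j-1}\sigma_j\alpha_j$, and let all other coordinates of $x^0$ be zero. Consider the following affine functions with unit gradients:
$$\begin{aligned}f(x)&=\gamma(\xi-1)+(1-\gamma^2)^{1/2}\zeta,\\ \ell_j(x)&=-\sigma_jv_j+(1-\sigma_j^2)^{1/2}\zeta,\\ \psi_n(x)&=\tfrac12\big(\langle e^n,v\rangle-u_n+\xi+\zeta-3\big).\end{aligned}$$
Here $e^n=v^{b_n}[n]/\|v^{b_n}[n]\|$. This vector is not needed before time $b_n$, and Step 4 shows that it is well defined. Define $x^{k+1}=P_1P_2(x^k-\alpha_kg^k)$ by the following rule.

- If $\xi^k>1$, take $g^k=\nabla f$.
- Otherwise, if $\psi_n(x^k)>0$ for some $n$ with $b_n\le k$, take $g^k=\nabla\psi_n$ for the least such $n$.
- Otherwise, take $g^k=\nabla\ell_k$.

We speak of $f$-steps, $\psi_n$-steps and $\ell$-steps. By (10), both $u_l^k$ and $\|v^k[l]\|$ are at most $\beta_l^k$, and $u_l^k=0$ for $k\le b_l$. In particular,
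$$\sum_{l<n}u_l^k\le\tfrac12,\qquad\sum_{l<n}\|v^k[l]\|\le\tfrac12\qquad(k\ge a_n').\tag{13}$$
It follows that $\psi_l(x^k)<0$ for $l<n$ and $k\ge a_n'$. In Steps 4–6 we fix $n$ and abbreviate $b_n,N_n,d_n,\lambda_n,\mu_n$ to $b,N,d,\lambda,\mu$.

*Step 4: Building the displacement.* No $\psi_l$-step occurs for $a_n'\le k<b$, so the first line of (11) applies. As long as $\xi^k>1$, it decreases by at least $\gamma\alpha_k$. Once it is at most $1$, it stays so until time $b$. The choice of $a_n$ therefore gives $\xi^k\le1$ for $a_n\le k\le b$.

Thus all steps in $I_n$ are $\ell$-steps. For $j\in I_n$,
$$v_j^b=(1+\mu)^{j-b}\big(1-(1+\mu)^{-j}2^{-j-1}\big)\sigma_j\alpha_j\in[\sigma_j\alpha_j/4,\ \sigma_j\alpha_j],$$
because $(1+\mu)^{-b}\ge1-\mu b\ge1/2$. Hence $32\le\|v^b[n]\|\le128$.

For all $k\ge b$ we have $v^k[n]=\rho_ke^n$ for a scalar $\rho_k$. Before the projections, a $\psi_n$-step changes $(\rho,u_n,\xi)$ by $\frac12\alpha_k(-1,1,-1)$. Such a step occurs only if $\rho_k>3-\xi^k+u_n^k\ge1$. It follows that $\rho_k$ stays positive, that $\rho_k+u_n^k$ is nonincreasing, and that $\bar u_n\le128$. Since $\hat\xi\ge\bar\xi\ge-1$, equations (9) and (10) give
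$$F_n\le129\lambda\le\frac1{4N},\qquad\hat u_n\ge\bar u_n-F_n-128\mu,\qquad\rho_{k+1}\ge\bar\rho-128\mu,\tag{14}$$
where $\bar\rho=\langle e^n,\bar v\rangle$. Note that $128\mu d=1/2$.

*Step 5: Creating the violation.* We claim that all steps in $[b,b+N)$ are $\psi_n$-steps. Let $k$ be in this interval, and suppose that the claim holds for the steps $b,\dots,k-1$. Put
$$\pi_k=\tfrac12\sum_{b\le j<k}\alpha_j\le10.5.$$
Then $u_n^k\le\pi_k$ and $\rho_k\ge31.5-\pi_k$, so $\psi_n(x^k)>0$.

It remains to check that $\xi^k\le1$. If $\pi_k<1/4$, the first line of (11) applies to all the steps $b,\dots,k-1$ and gives this bound. If $\pi_k\ge1/4$, we iterate the second line of (11), using (14), and obtain
$$\xi^k\le\max\{1-\pi_k,\tfrac12\}+\frac{k-b}{4N}\le1.$$
This proves the claim. By (14),
$$u_n^{b+N}\ge10-\tfrac14-128\mu N.$$

*Step 6: The rise of $\xi$.* We claim that $\xi^{k+1}=2$ for some $k\in[b+N,d)$. Suppose not. Then $\hat\xi\le\xi^{k+1}<2$ for every such $k$.

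In this interval, only an $f$-step changes $\xi+u_n$ before the projections. The term $F_n$ cancels from this sum in (9). Therefore
$$\xi^{k+1}+u_n^{k+1}\ge\xi^k+u_n^k-\gamma\alpha_k-128\mu.$$
By Step 5 and (12), the left side is at least $10-\frac14-\frac12-1>8$ throughout the interval. Thus $\hat u_n=u_n^{k+1}>6$ and $F_n\ge4\lambda$. Equation (9) now gives
$$\rho_{k+1}+u_n^{k+1}\le\rho_k+u_n^k-4\lambda.$$
Over $QN$ steps the decrease is at least $4\lambda QN=Q/130>128$. This is impossible for a quantity that stays in $[0,128]$.

Hence $\xi^k=2$ at least once in every stage.

*Step 7: Boundedness and the weak limit.* Let $a_n'\le k\le a_{n+1}'$. The coordinates belonging to earlier stages are bounded by (13). We also have $u_n^k\le128$, $\|v^k[n]\|\le128$, and $u_l^k=0$ for $l>n$. Every remaining coordinate of $v^k$ satisfies $|v_j^k|\le2^{-j}$. Therefore $\|x^k\|<300$, and replacing $C_1$ by $C_1\cap B(0,300)$ changes neither the orbit nor $C$.

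Every coordinate of $u^k$ and $v^k$ tends to zero. Indeed, it is either bounded by some $\beta_l^k$ or eventually halved at each step. The subsequence on which $\xi^k=2$ thus converges weakly to $(2,0,0,0,0)$.

*Step 8: The objective function.* Let $\mathcal J$ be the set of times of the $\ell$-steps. Put $f_0=f$. Give $\ell_j$, for $j\in\mathcal J$, the label $j$, and give $\psi_n$ the label $b_n-\frac12$. List these functions as $f_1,f_2,\dots$ in increasing order of their labels.

For $j\in\mathcal J$, the coordinate $v_j^k$ is negative when $k\le j$ and positive when $k>j$; here we use $\rho_k>0$. So $\ell_j(x^k)>0$ exactly when $k\le j$. It follows that the rule in Step 3 always selects the first function in the list that is positive at $x^k$. Moreover, each $\psi_n$ is positive at only finitely many iterates, by (13).

Lemma 5 supplies a function $\phi$ for which our orbit is the unique orbit of Algorithm 1 from $x^0$. On $C$ we have $\ell_j=0$ and $\psi_n<0$, so $\phi=\gamma(\xi-1)_+$ there. Finally, $\phi(x^k)\ge f(x^k)=\gamma$ whenever $\xi^k=2$. ∎

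**Remark 6.** The same orbit arises from a continuously differentiable convex objective that is Lipschitz on bounded sets. We use the classical smoothing of the norm of the space of null sequences [5]. Put
$$G(x)=\inf\Big\{\tau>0\ \Big|\ \sum_i\big(2c_if_i(x)/\tau-1\big)_+^2\le1\Big\}.$$
This is a Minkowski functional composed with an affine map. It is convex and $2$-Lipschitz, and $\phi\le G\le2\phi$. Where $G>0$, the sum is locally finite, and the implicit function theorem shows that $G$ is $C^1$. Hence $G^2$ is $C^1$ everywhere. By (8), $G=\phi$ near each iterate, and clearly $G=\phi$ on $C$. So $G^2$ gives the same orbit, and has the same minimizers and maximizer on $C$.

## 4 Convergence for slowly varying square-summable step-sizes

The next theorem allows any number of sets, with variable strings and weights.

**Theorem 7.** *Let $\{\alpha_k\}$ be admissible and satisfy (5). Assume that $\sum\alpha_k^2<\infty$ or that $\inf_H\phi<\phi^*$. Then every sequence generated by Algorithm 1 satisfies $r_k\to0$ and $\phi(x^k)\to\phi^*$, and all its weak cluster points belong to $SOL(\phi,C)$.*

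**Proof.** Put $e_j^+=(\phi(x^j)-\phi^*)_+$ and $e_j^-=(\phi^*-\phi(x^j))_+$. The functions $r$ and $\phi$ are weakly lower semicontinuous, and $B(z,2M)$ is weakly compact. Hence, for each $\omega>0$, there is a $\rho>0$ such that $r(x)\le\rho$ implies $\phi(x)\ge\phi^*-\omega$ on this ball. Since $e_j^-\le2ML$, we get
$$e_j^-\le\omega+2ML\rho^{-2}r_j^2\qquad(j\ge1).\tag{15}$$
By (15) and weak lower semicontinuity, it suffices to prove that $r_k\to0$ and $e_k^+\to0$.

Write $n=n(k)=\lceil1/\alpha_k\rceil$. For a fixed positive integer $\Lambda$, let $W=\{k-\Lambda n,\dots,k-1\}$. Condition (5) gives $n=o(k)$ and $\max_{j\in W}|1/\alpha_j-1/\alpha_k|=o(n)$. Thus, for large $k$,
$$\tfrac12\le n\alpha_j\le2\qquad(j\in W).\tag{16}$$

*Case 1: $\inf_H\phi=\phi^*$ and $\sum\alpha_k^2<\infty$.* Here $\langle g^j,x^j-z\rangle\ge e_j^+/L$ for $j\ge1$. Lemma 2 with $p=z$ gives
$$\sum_j(r_j^2+\alpha_je_j^+)<\infty.$$
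Fix $\delta\in(0,1)$. Among the $\lceil\delta n\rceil$ indices preceding $k$, let $i=i(k)$ minimize $r_i^2+\alpha_ie_i^+$. By summability and (16), $nr_i^2\to0$ and $e_i^+\to0$.

Sum (7) from $i$ to $k-1$, with $p=x^i$. Since $\|x^j-x^i\|\le4M$, we obtain
$$\limsup_k\|x^k-x^i\|^2\le2\delta(8M+2).$$
Both $r$ and $\phi$ are Lipschitz on $B(z,2M)$, and $\delta$ is arbitrary. Hence $r_k\to0$ and $e_k^+\to0$.

*Case 2: $\inf_H\phi<\phi^*$.* There is a constant $D_0$ such that, for $j\ge1$ and $p\in B(z,2M)$,
$$-\langle g^j,x^j-p\rangle\le D_0\big((\phi(p)-\phi^*)_++e_j^-\big)-e_j^+/L.\tag{17}$$
To see this, fix $\tilde x$ with $\phi(\tilde x)=\phi^*-2\omega_0<\phi^*$. If $e_j^-\le\omega_0$, then $\omega_0/\|x^j-\tilde x\|\le\|s^j\|\le L$, and (17) follows from (6) and the subgradient inequality. If $e_j^->\omega_0$, then $e_j^+=0$, and the left side is at most $4M\le4Me_j^-/\omega_0$.

Put $E(x)=r(x)^2+(\phi(x)-\phi^*)_+/n$, $c=\min\{\kappa,1/L\}$ and $D=\max\{2\bar q,4D_0\}$. For large $k$ and $j\in W$, inequalities (7), (16) and (17) give
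$$\|x^{j+1}-p\|^2+cE(x^j)\le\|x^j-p\|^2+DE(p)+D\alpha_j(\alpha_j+e_j^-).\tag{18}$$
Define
$$\delta_k=D\sum_{j\in W}\alpha_j(\alpha_j+e_j^-),\qquad A_l=\sum_{j=k-l}^{k-1}E(x^j).$$
Summing (18) with $p=z$ gives $cA_{\Lambda n}\le4M^2+\delta_k$. By (16), $\delta_k$ is bounded as $k\to\infty$, and hence so is $\sum_{j\in W}r_j^2$. Now (15) and (16) give $\limsup_k\delta_k\le2D\Lambda\omega$ for every $\omega>0$. Therefore $\delta_k\to0$.

Next, sum (18) over the last $l$ indices with $p=x^{k-l}$:
$$\|x^k-x^{k-l}\|^2+cA_l\le Dl(A_l-A_{l-1})+\delta_k\qquad(1\le l\le\Lambda n).\tag{19}$$
With $\vartheta=c/D\in(0,1)$, this implies
$$cA_{l-1}-\delta_k\le(1-\vartheta/l)(cA_l-\delta_k).$$
Consequently,
$$cA_n\le\delta_k+4M^2\prod_{l=n+1}^{\Lambda n}(1-\vartheta/l).$$
The right side tends to $4M^2\Lambda^{-\vartheta}$ as $k\to\infty$. Since $A_n$ does not depend on $\Lambda$, we conclude that $A_n\to0$.

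Choose $i\in[k-n,k)$ with $nE(x^i)\le A_n$. Then $r_i\to0$ and $e_i^+\to0$, while (19) gives $\|x^k-x^i\|^2\le DA_n+\delta_k\to0$. Hence $r_k\to0$ and $e_k^+\to0$. ∎

Theorems 4 and 7 together give the exact criterion.

**Corollary 8.** *For admissible step-sizes satisfying (5), the following are equivalent.*

*(a) For every problem and every orbit in the setting of Section 2, $\phi(x^k)\to\phi^*$.*

*(b) For every such problem and orbit, all weak cluster points are solutions.*

*(c) $\sum\alpha_k^2<\infty$.*

*For $\alpha_k=(k+1)^{-a}$ with $0<a<1$, they hold if and only if $a>1/2$.*

The corollary does not cover square-summable sequences that violate (5), such as $1/(k+1)$.

**Remark 9.** Suppose that $s^k/\|s^k\|$ is replaced by $s^k/\max\{1,\|s^k\|\}$, as in [1]. Then (17) holds with $D_0=1$ for every problem, and the argument of Case 2 applies without square-summability. Condition (c) is therefore forced by the enlargement of small subgradients.

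## 5 Lower bounds for the method in Euclidean space

We return to the finite-dimensional setting of [7], where every fixed problem is eventually solved. The first result shows that Proposition 3 has no analogue for two sets.

**Theorem 10.** *For every admissible sequence $\{\alpha_k\}$ and every positive integer $K$, there are a problem in $R^6$ with $m=2$, $M=300$ and $L=1$, and a point $x^0\in C_1$, such that Algorithm 1 with the string $(2,1)$ gives*
$$\phi(x^k)\ge\phi^*+\gamma\qquad\text{for some }k>K.$$

**Proof.** We use one stage of the construction in Theorem 4, and supply the displacement through the starting point. Choose a short interval $[b,b+N)$ with $b>K$. Put $d=b+(Q+1)N$, $\lambda=1/(520N)$ and $\mu=1/(256d)$.

In the coordinates $(\xi,u,v,\rho,\zeta,y)\in R^6$, define $C_1$ and $C_2$ as in Step 1, with
$$h=\big(\lambda(u-\xi)_+^2+\mu u^2+\mu\rho^2\big)^{1/2}.$$
Let $f$ be as before, and put
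$$\ell=-v/b+(1-b^{-2})^{1/2}\zeta,\qquad\psi=\tfrac12(\rho-u+\xi+\zeta-3).$$
Start with $\rho_0=128$, $v^0=-b^{-1}\sum_{j<b}\alpha_j$, and all other coordinates zero. Let $g^k$ be the gradient of the first of $f,\ell,\psi$ that is positive at $x^k$, and let $g^k=0$ if there is none.

The first $b$ steps are $\ell$-steps, and $\ell(x^k)=0$ for all $k\ge b$. At time $b$ we have $\xi^b=u^b=0$ and $32\le\rho_b\le128$. The derivation of (14) and Steps 5 and 6 apply unchanged. They give $\xi^k=2$ for some $k\in(b,d]$.

The orbit lies in $B(0,300)$, so we may intersect $C_1$ with that ball. Since $\rho_k\to0$, the function $\psi$ is positive at only finitely many iterates. Lemma 5, applied to the list $f,\ell,\psi$, gives an objective $\phi\ge f_+$ that generates this orbit. The origin is feasible and $\phi(0)=0$, so $\phi^*=0$. When $\xi^k=2$, we have $\phi(x^k)\ge\gamma$. ∎

Bad iterates can also be the overwhelming majority. Call $x$ an *$\varepsilon$-solution* if $\phi(x)\le\phi^*+\varepsilon$ and $r(x)\le\varepsilon$.

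**Theorem 11.** *Let $\varepsilon,\alpha\in(0,10^{-9}]$. Let $W$ be a set of $N\ge128/(\alpha\varepsilon)$ consecutive positive integers such that $\alpha\le\alpha_k\le2\alpha$ for all $k\in W$.*

*(i) If $\alpha\le\kappa\varepsilon^2/40$, then for every problem with $M=4$ and $L=1$, at least $\varepsilon N/70$ of the iterates $x^k$, $k\in W$, are $\varepsilon$-solutions.*

*(ii) There is a problem in $R^3$, depending only on $\varepsilon$ and $\alpha$, with $M=4$ and $L=1$, in which $C_1$ is a rectangle, $C_2$ is a plane, and $\phi$ is the maximum of three affine functions, with the following property. Use the string $(2,1)$, and let each $s^k$ be the gradient of an affine function attaining the maximum. Then, for every starting point,*
$$\#\{k\in W\mid\phi(x^k)\le\phi^*+\varepsilon\}\le2\cdot10^6\,\varepsilon N.$$
*Moreover, $\phi>\phi^*+\varepsilon$ at both the arithmetic mean and the $\alpha_k$-weighted mean of $\{x^k\}_{k\in W}$.*

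For fixed $\varepsilon\le10^{-9}$ and $\alpha_k=(k+1)^{-a}$ with $0<a<1$, all the step-size hypotheses hold for large $N$ with $W=[N,2N)$ and $\alpha=(2N)^{-a}$. They also hold for large $N$ with the constant step-size $N^{-1/2}$ on $W=[1,N]$. The example in (ii) is a relaxation oscillation, of the kind familiar from relay feedback systems.

**Proof of Theorem 11.** (i) Apply (7) with $p=z$, noting that $\|x^k-z\|\le8$ and $2\alpha_k\le\varepsilon$. Every step in $W$ increases $\|x^k-z\|^2$ by at most $17\alpha_k\le34\alpha$. If $\phi(x^k)>\phi^*+\varepsilon$, the step decreases it by at least $2\alpha_k\varepsilon-2\alpha_k^2\ge\alpha\varepsilon$. If $r_k>\varepsilon$, the step decreases it by at least $\kappa\varepsilon^2-34\alpha\ge\alpha\varepsilon$.

The number $N'$ of $\varepsilon$-solutions therefore satisfies
$$\alpha\varepsilon(N-N')\le64+34\alpha N'.$$
This gives $N'\ge(\varepsilon N-64/\alpha)/35\ge\varepsilon N/70$.

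(ii) *The problem.* Use coordinates $(\xi,\eta,\zeta)$. Put $\tau=\xi-\eta$ and $\theta=(\alpha/(1-\alpha))^{1/2}$, and define
$$C_1=[-3,3]\times[-2,2]\times\{0\},\qquad C_2=\{x\mid\zeta=\theta\eta\}.$$
Let $\phi=\max\{\phi_1,\phi_2,\phi_3\}$, where
$$\begin{aligned}\phi_1&=-\varepsilon(0.28\,\xi+0.96\,\eta),\\ \phi_2&=\phi_1+24\varepsilon\tau+2500\varepsilon\zeta,\\ \phi_3&=\phi_2+24\varepsilon(\tau-\tfrac14)+\tfrac12\zeta.\end{aligned}$$
The three gradients are
$$-\varepsilon(0.28,\,0.96,\,0),\qquad\varepsilon(23.72,\,-24.96,\,2500),\qquad(47.72\varepsilon,\,-48.96\varepsilon,\,\tfrac12+2500\varepsilon).$$
Their norms are at most $1$, and their convex hull does not contain $0$. On $C=[-3,3]\times\{0\}\times\{0\}$, the minimum of $\phi$ is $\phi^*=\phi(0)=0$.

Say that a step has *type $i$* if $s^k=\nabla\phi_i$. On $C_1$, types 1, 2 and 3 require $\tau\le0$, $0\le\tau\le\frac14$ and $\tau\ge\frac14$, respectively. Call steps of types 2 and 3 *upper* steps. Since $|\phi_1|\le4\varepsilon$ on $C_1$,
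$$\phi_2\ge-124\varepsilon\ \text{ on }C_1,\qquad\phi_2(x^k)\ge2\varepsilon\ \text{ at every step of type 3}.\tag{20}$$

*The recursion.* For $k\in W$ we have $x^k\in C_1$. The first two coordinates of $P_2(x^k-\alpha_kg^k)$ are
$$\xi^+=\xi-\alpha_kg^k_\xi,\qquad\eta^+=(1-\alpha)\big(\eta-\alpha_k(g^k_\eta+\theta g^k_\zeta)\big).$$
For type 1 this reads
$$\xi^+=\xi+0.28\alpha_k,\qquad\eta^+=(1-\alpha)(\eta+0.96\alpha_k).\tag{21}$$
For upper steps we have $0<g^k_\xi\le0.01$, $|g^k_\eta|\le0.01$ and $\theta\le0.01$. Hence
$$0<\xi-\xi^+\le0.02\alpha,\qquad|\eta^+-(1-\alpha)\eta|\le0.04\alpha.\tag{22}$$
In addition, $\xi-\xi^+\ge\alpha/110$ for type 2, and $\xi-\xi^+\le200\varepsilon\alpha$ for type 3.

Type 1 requires $\xi\le2$, and upper steps require $\xi\ge-2$. Thus (21) and (22) keep $(\xi^+,\eta^+)$ in the rectangle, and $x^{k+1}=(\xi^+,\eta^+,0)$.

*Steps of types 1 and 2.* Divide $W$ into maximal runs of type 1 steps and maximal runs of upper steps. In each run, $\xi$ is monotone and changes by at most $6$. So a type 1 run has at most $22/\alpha$ steps, and an upper run has at most $660/\alpha$ steps of type 2.

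*Steps of type 3.* Call an upper run *complete* if it is preceded and followed by type 1 steps in $W$. Suppose that such a run starts at time $k$. Then $\tau^{k-1}\le0\le\tau^k$, and (21) gives
$$0\le\tau^k-\tau^{k-1}\le\alpha\eta^{k-1}-0.67\alpha.$$
Hence $\xi^k\ge\eta^k\ge0.66$.

While $\eta>1/4$, an upper step decreases $\eta$ by at least $0.21\alpha$, and it decreases $\xi$ by at most one tenth as much. So $\tau$ strictly increases and the run continues. At the first iterate of the run with $\eta\le1/4$, we still have $\eta\ge0.24$, and therefore
$$\xi\ge\eta^k-0.1(\eta^k-0.24)>0.6.$$
By (22), $\eta\le1/4$ for the rest of the run. From this point on, every step has type 3 as long as $\xi>1/2$. A complete run thus contains at least
$$\frac{0.1}{200\varepsilon\alpha}=\frac1{2000\varepsilon\alpha}$$
steps of type 3.

*Counting.* If there are $n$ complete runs, then $n\le2000\varepsilon\alpha N$. There are at most $n+2$ runs of each kind. The number of steps not of type 3 is therefore at most
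$$(n+2)\frac{700}{\alpha}\le2\cdot10^6\,\varepsilon N.$$
Together with (20), this proves the first assertion.

In either of the two means $\bar x$, these steps have total weight at most $4\cdot10^6\varepsilon\le0.004$. Since $\phi_2$ is affine, (20) gives
$$\phi(\bar x)\ge\phi_2(\bar x)\ge2\varepsilon-126\varepsilon\cdot0.004>\varepsilon.\qquad∎$$

The failure of the weighted mean in (ii) needs both inexact projections and normalization. If $m=1$, then $\langle g^k,x^k-z\rangle\ge\phi(x^k)-\phi^*$ for $L=1$ and $k\ge1$. The same inequality holds for every $m$ if $g^k$ is replaced by the unnormalized subgradient $s^k$. In either case, telescoping gives the classical bound
$$\frac{\sum_{k\in W}\alpha_k(\phi(x^k)-\phi^*)}{\sum_{k\in W}\alpha_k}\le\frac{32}{\alpha N}+\alpha.$$
When $m=1$, all terms on the left are nonnegative. The proportion of $\varepsilon$-solutions then tends to $1$, uniformly over problems, as $\alpha\to0$ and $\alpha N\to\infty$. With two sets and normalized steps, the worst-case proportion remains of order $\varepsilon$.
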